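\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\g{\mathbf g}
\def\vv{\mathbf v}\def\vu{\mathbf u}\def\vw{\mathbf w}
\def\V{\mathbf V}\def\X{\mathbf X}\def\Y{\mathbf Y}\def\Z{\mathbf Z}\def\vS{\mathbf S}
\def\bmu{\boldsymbol\mu}\def\E{\mathbb E}\def\R{\mathbb R}
\def\fX{\mathcal X}\def\fK{\mathcal K}\def\fC{\mathcal C}\def\fN{\mathcal N}\def\fF{\mathcal F}
\def\OM{\mathcal O}\def\tO{\tilde{\mathcal O}}\def\Ent{\mathsf H}
\newcommand{\ket}[1]{|#1\rangle}
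\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantum Nonsmooth Optimization with Heavy-Tailed Noise\\ at the Cost of Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give quantum algorithms for nonsmooth stochastic optimization in $\R^d$ when the gradient noise has only a bounded $p$-th moment, $p\in(1,2]$. Let $b=\frac p{2(p-1)}$ and $Q=\epsilon^{-b}\min\{d,\epsilon^{-2}\}^{(1-b/2)_+}$. Estimating a single gradient to accuracy $\epsilon$ is known to require $\Omega(Q)$ queries. We show that $\tO(Q)$ queries suffice to minimize a Lipschitz convex function, and that this is optimal up to logarithmic factors for every $p$ and every $d\ge2$. The previous bound, due to Luo et al., is $\tO(\sqrt d\,\epsilon^{-1-b}+\epsilon^{-2})$. In their weaker model, where query points cannot be superposed, we obtain $\tO(\min\{\epsilon^{-\max\{2,b\}},d\epsilon^{-b}\})$. This is optimal when $p\le4/3$, when $d\ge\epsilon^{-2}$, and when $d$ is constant, and it beats the classical rate $\epsilon^{-2b}$ in every dimension for every $p<2$. For Lipschitz nonconvex functions, the same method finds a $(\rho,\epsilon)$-Goldstein stationary point with $\tO(Q/(\rho\epsilon))$ queries. The algorithms accumulate gradients in quantum registers over dyadic blocks of iterations. We choose the weights so that the measurement errors act exactly as a heat bath for a Hamiltonian system, and we control them by a free energy inequality.
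\end{abstract}

\section{Introduction}
This paper concerns the quantum query complexity of
\begin{equation}\label{eq:obj}
\min_{\x\in\fX\subseteq\R^d}f(\x),
\end{equation}
where $f$ is Lipschitz and is accessed through a stochastic gradient $\nabla F(\x;\xi)$ whose variance may be infinite.

\begin{assumption}\label{ass:noise}
There are $p\in(1,2]$ and $G,\sigma>0$ such that, for all $\x\in\fX$, the mean $\nabla f(\x):=\E_\xi\nabla F(\x;\xi)$ is a subgradient of $f$ at $\x$, and
\[
\|\nabla f(\x)\|\le G,\qquad \E_\xi\|\nabla F(\x;\xi)-\nabla f(\x)\|^p\le\sigma^p .
\]
\end{assumption}
Nothing is assumed about how a sample depends on $\x$. In particular, the sample losses need not be convex, and a seed $\xi$ cannot be reused at a second point. For $m,r\ge1$ we write
\begin{equation}\label{eq:Q}
b:=\frac p{2(p-1)}\ge1,\qquad Q_p(m,r):=r^b\min\{m,r^2\}^{(1-b/2)_+}.
\end{equation}
Note that $b\ge2$ exactly when $p\le4/3$, and that $Q_2(m,r)=\min\{\sqrt m\,r,r^2\}\le Q_p(m,r)$.

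Classically, the convex problem has complexity $\Theta(\epsilon^{-2b})$ \cite{ny,liu}. This is also the number of samples needed to estimate one gradient to accuracy $\epsilon$. Optimization is thus no harder than mean estimation.

The published quantum bounds do not have this property. For $p=2$ a mean costs $\tO(\sqrt d/\epsilon)$ queries \cite{chj}, whereas the convex algorithms of Sidford and Zhang \cite{sz} and Marsden et al.\ \cite{marsden} use $\tO(d^{5/8}\epsilon^{-3/2})$ and $\tO(d/\epsilon)$. Luo et al.\ \cite{luo} began the study of multivariate problems with $p<2$. They proved that mean estimation needs $\Omega(Q_p(d,\sigma/\epsilon))$ queries, gave an estimator with $\tO(\sqrt d(\sigma/\epsilon)^b)$ queries, and solved the convex problem with $\tO(\sqrt d\,\epsilon^{-1-b}+\epsilon^{-2})$ queries. A later note, summarized in \cite[Section 10.31.3]{laif}, reports an optimal mean estimator and applies it to normalized gradient descent.

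These methods finish one gradient estimate before starting the next. That is wasteful in the quantum setting: averaging $T$ independent estimates gains a factor $\sqrt T$ in accuracy, while one coherent estimate of the same cost can gain a factor $T$. We ask \emph{whether heavy-tailed convex optimization can be done at the cost of a single quantum mean estimate}. Our contributions are the following.

\begin{itemize}
\item We construct a subroutine, \texttt{QTM}, that runs a whole epoch of an adaptive momentum method at about the cost of one mean estimate (Section~\ref{sec:tools}). Its analysis does not need smoothness.

\item Our main result is that, when query points may be superposed, the convex problem on a set of diameter $D$ with $G=\OM(\sigma)$ has complexity $\tilde\Theta(Q_p(d,\sigma D/\epsilon))$ (Corollary~\ref{cor:tight}). The bound of \cite{luo} is improved by a factor of at least $GD/\epsilon$, up to logarithms.

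\item In the model of \cite{luo}, where query points are classical, we replace their factor $\sqrt d\,GD/\epsilon$ by at most $(d+(GD/\epsilon)^2)^{(1-b/2)_+}$ (Theorem~\ref{thm:convex}). For $p<2$ the quantum speedup is no longer confined to low dimension. Table~\ref{tab:convex} compares the bounds.

\item For nonsmooth nonconvex $f$ with initial gap $\Delta_f$, we find a $(\rho,\epsilon)$-Goldstein stationary point with $\OM(1+\Delta_f/(\rho\epsilon))$ epochs (Theorem~\ref{thm:nonconvex} and Table~\ref{tab:nonconvex}).
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Queries needed for an $\epsilon$-optimal point of a convex function, with $G,\sigma,D$ constant. The two access models are described in Definition~\ref{def:oracle}.}\label{tab:convex}
\begin{tabular}{llcll}\toprule
&References&$p$&Access&Queries\\\midrule
Classical&\cite{ny,liu}&$(1,2]$&samples&$\Theta(\epsilon^{-2b})$\\\midrule
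Quantum&\cite{sz,marsden}&$2$&coherent&$\tO(\min\{d^{5/8}\epsilon^{-3/2},d\epsilon^{-1}\})$\\
&\cite{luo}&$(1,2]$&pointwise&$\tO(\sqrt d\,\epsilon^{-1-b}+\epsilon^{-2})$\\
&\textbf{Theorem~\ref{thm:convex}}&$(1,2]$&pointwise&$\tO(\min\{\epsilon^{-\max\{2,b\}},d\epsilon^{-b}\})$\\
&\textbf{Theorem~\ref{thm:convex}}&$(1,2]$&coherent&$\tO(Q_p(d,1/\epsilon))$\\
&\textbf{Theorem~\ref{thm:lower}}&$(1,2]$&either&$\Omega(Q_p(d,1/\epsilon))$\\\bottomrule
\end{tabular}
\end{table}

\begin{table}[h]
\centering\small
\caption{Queries needed for a $(\rho,\epsilon)$-Goldstein stationary point, with $G,\sigma,\Delta_f$ constant.}\label{tab:nonconvex}
\begin{tabular}{llll}\toprule
&References&Access&Queries\\\midrule
Classical&\cite{cmo,liu}&samples&$\OM(\rho^{-1}\epsilon^{-1-2b})$\\\midrule
Quantum&\textbf{Theorem~\ref{thm:nonconvex}}&pointwise&$\tO(\rho^{-1}\epsilon^{-1-\max\{2,b\}})$\\
&\textbf{Theorem~\ref{thm:nonconvex}}&coherent&$\tO(\rho^{-1}\epsilon^{-1}Q_p(d,1/\epsilon))$\\\bottomrule
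\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
Norms are Euclidean, $f^*=\inf_\fX f$, and $\Ent$ is differential entropy in nats. Implicit constants may depend on $p$, and $\tO$ also hides polylogarithmic factors in the parameters. We count only queries. As in \cite{sz,marsden}, registers may hold real vectors. Operations that do not involve the oracle are treated as exact and free, and all maps are assumed measurable.

\begin{definition}[Quantum stochastic gradient oracle]\label{def:oracle}
Let $p_\x$ be the law of $\nabla F(\x;\xi)$, and let $O_\x$ be a unitary with
\[
O_\x\ket0\ket0=\sum_\vv\sqrt{p_\x(\vv)}\,\ket\vv\ket{\psi_{\x,\vv}},
\]
where the unit vectors $\ket{\psi_{\x,\vv}}$ are arbitrary. With \emph{pointwise} access \cite{luo}, a query applies $O_\x$ at a classically specified $\x\in\fX$. With \emph{coherent} access \cite{sz}, the point $\x$ is read from a quantum register. In both models queries may be inverted and controlled, and quantum memory may be kept between queries.
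\end{definition}

We use two standard results in the following form.

\begin{lemma}[Uniform amplification, {\cite[Theorem 30]{gslw}}]\label{lem:amp}
Let $\Pi$ be a projector and $U$ a unitary with $\|\Pi U\ket0\|^2\le q\le1$, where $q$ is known, and let $\eta\in(0,1/2)$. With $\OM(q^{-1/2}\log(1/(q\eta)))$ calls to $U$ and $U^\dagger$, one can prepare a state whose component with a flag qubit set is $\frac{\lambda}{2\sqrt q}\Pi U\ket0$, where $|\lambda-1|\le\eta$.
\end{lemma}
For $q\ge1/4$ the factor is at most one, and rotating an ancilla suffices.

\begin{lemma}[Hamiltonian simulation, \cite{lc,gslw}]\label{lem:ham}
Let $W$ be a unitary whose block on the zero ancilla state is a Hermitian operator $H$. For $\beta\ge0$ and $\eta\in(0,1/2)$, one can apply $e^{i\beta H}$ to norm error $\eta$ with $\OM(\beta+\log(1/\eta))$ controlled calls to $W$ and $W^\dagger$.
\end{lemma}

The \emph{query weight} of a unitary circuit is the sum, over its controlled queries, of the squared norm of the part of the state in which the control is on. This is the Las Vegas complexity of Belovs and Yolcu. Appendix~\ref{app:prelim} recalls the proof of their conversion.

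\begin{lemma}[\cite{by,bjy}]\label{lem:lv}
With coherent access, the final state of a circuit of query weight at most $w$ can be prepared to norm error $\eta$ with $\OM(1+w/\eta^2)$ queries.
\end{lemma}

\section{Quantum Estimation of Heavy-Tailed Gradient Sums}\label{sec:tools}
In this section we use units in which the target accuracy is a constant. Assumption~\ref{ass:noise} holds with $G=\Gamma\ge1$ and $\sigma=r\ge1$, and we put
\[
\fC(m):=Q_p(m,r)+Q_2(m,\Gamma).
\]
The proofs are in Appendix~\ref{app:tools}.

\subsection{Bounded Shells and Gaussian Pointers}
We first split a heavy-tailed gradient into bounded pieces. Dyadic shells with amplitude amplification are a standard device \cite{hamoudi,chj}. The idea of averaging the rare shells classically after amplifying them appears in \cite{laif}.

\begin{lemma}\label{lem:shell}
There are $K=\OM(\log 2r)$, known numbers $a_k\ge2$ and $\kappa_k\ge1$, and random vectors $\Y_k(\x)$ with means $\bmu_k(\x)$, for $0\le k\le K$, such that:
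\begin{enumerate}
\item[(i)] $\|\Y_k(\x)\|\le a_k$, and a fixed circuit with $\tO(\kappa_k)$ calls to $O_\x$ prepares a quantum sample of $\Y_k(\x)$;
\item[(ii)] $\|\sum_k\bmu_k(\x)-\nabla f(\x)\|\le1$;
\item[(iii)] $\kappa_k\min\{a_k^2,\sqrt m\,a_k\}=\OM(\fC(m))$ for every $m\ge1$.
\end{enumerate}
\end{lemma}

We store sums of means as phases, following \cite{jordan,chj}. A \emph{pointer} holding $\vS\in\R^d$ is a register in the state
\[
\Psi_\vS(\vu)=(2\pi)^{-d/4}\exp\big(-\|\vu\|^2/4+i\ip\vu\vS/2\big).
\]
To \emph{read} it, we measure in the Fourier basis and double the outcome. The result has law $\fN(\vS,I)$. To \emph{write} a vector $\vw$ is to map $\Psi_\vS$ to $\Psi_{\vS+\vw}$ without knowing $\vS$.

\begin{lemma}\label{lem:write}
Suppose a circuit with $\kappa$ queries prepares a quantum sample of $\Y$, where $\|\Y\|\le a$. Let $\alpha>0$, $\eta\in(0,1/2)$ and $\Lambda=\ln((2+2\alpha a)/\eta)$. Then $\alpha\E\Y$ can be written to norm error $\eta$ in either of two ways:
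\begin{enumerate}
\item[(i)] with $\OM(\kappa(\alpha a+1)\Lambda)$ queries;
\item[(ii)] with query weight $\OM(\kappa\alpha a\Lambda)$, whatever the state of the pointer.
\end{enumerate}
\end{lemma}

\subsection{The Quantum Tree Momentum Subroutine}
We read the sum of the gradients over dyadic blocks of iterations. This is the binary tree mechanism of differential privacy \cite{dwork,chan}, which is used for optimization in \cite{kairouz}. Each level of the tree costs about one mean estimate. The difficulty is that later query points depend on earlier reading errors, so these errors do not form a martingale against the later gradients.

Our remedy is to give every level its own momentum and to identify the reading errors with thermal refreshments of these momenta. Momentum refreshment comes from hybrid Monte Carlo \cite{duane}, and auxiliary variables on several time scales are familiar from generalized Langevin dynamics \cite{op}. We also use exponentially distributed step lengths, which Zhang and Cutkosky \cite{zc} used in place of smoothness.

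Let $T=2^J$ be the least power of two with $T\ge4\Gamma^2$, and set
\[
h=\frac1T,\qquad\theta=\frac1{2dJ},\qquad\varsigma=\sqrt{\theta/J},\qquad c_J=1,\qquad c_\ell=J^{-1/2},\quad w_\ell=\sum_{j>\ell}c_j^2\quad(0\le\ell<J).
\]
A state is $\z=(\x,\vv_0,\dots,\vv_J)$. Its velocity is $\V=\sum_\ell c_\ell\vv_\ell$ and its kinetic energy is $\fK=\frac12\sum_\ell\|\vv_\ell\|^2$. Since $\sum_\ell c_\ell^2=2$, we have $\|\V\|\le2\sqrt\fK$. A known barrier $B$ keeps $\x$ in an open set $\Omega$. We allow two cases.
\begin{enumerate}
\item[(N)] $\Omega=\fX=\R^d$, $B=0$, and $f$ is $\Gamma$-Lipschitz with gradient $\nabla f$ almost everywhere.
\item[(C)] $f$ is convex, $\Omega\subseteq\fX$ is bounded, and $B:\Omega\to[0,\infty)$ has a locally Lipschitz gradient and tends to infinity at $\partial\Omega$.
\end{enumerate}

Put $m=d$ for coherent access and $m=d+\Gamma^2$ for pointwise access. The shells in $\mathcal P=\{k:a_k>\sqrt m\}$ are written into pointers. The others are sampled through
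\begin{equation}\label{eq:ghat}
\hat\g(\x)=\sum_{k\notin\mathcal P}\frac1{\nu_k}\sum_{i=1}^{\lceil\nu_k\rceil}\zeta_{k,i}\Y_{k,i}(\x),\qquad\nu_k=\frac{(K+1)a_k^2}T .
\end{equation}
Here $\zeta_{k,i}$ is Bernoulli with mean $\nu_k/\lceil\nu_k\rceil$, and $\Y_{k,i}$ is a copy of $\Y_k$, drawn only if $\zeta_{k,i}=1$. All of these are independent. Thus $\g(\x):=\hat\g(\x)+\sum_{k\in\mathcal P}\bmu_k(\x)$ satisfies
\begin{equation}\label{eq:g}
\|\E\g(\x)-\nabla f(\x)\|\le1,\qquad\E\|\g(\x)-\E\g(\x)\|^2\le\sum_k\frac{a_k^2}{\nu_k}=T,\qquad\E\|\g(\x)\|^2\le2T .
\end{equation}

\begin{definition}[Ideal epoch]\label{def:epoch}
Start at $\x_0\in\Omega$. For $t=0,\dots,T-1$, perform three moves.
\begin{enumerate}
\item \emph{Refresh.} For each $\ell\le J$ with $2^\ell\mid t$, draw $\vv_\ell$ afresh from $\fN(0,\theta I)$.
\item \emph{Flow.} Follow $\dot\x=\V$, $\dot\vv_\ell=-c_\ell\nabla B(\x)$ for an independent exponential time $s_t$ of mean $h$. Call the resulting state $\z_t'$ and its position $\x_{t+1}$.
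\item \emph{Kick.} Draw $\g_t=\g(\x_{t+1})$ and subtract $c_\ell h\g_t$ from each $\vv_\ell$. Call the resulting state $\z_t''$.
\end{enumerate}
\end{definition}

An algorithm knows neither $\g_t$ nor the individual momenta. Algorithm~\ref{alg:qtm} can nevertheless sample the positions. In it, $t_\ell$ is the binary digit of $t$ with weight $2^\ell$.

\begin{algorithm}[h]
\caption{Quantum Tree Momentum ($\texttt{QTM}(\x_0,B)$)}\label{alg:qtm}
\begin{algorithmic}[1]
\STATE Draw $\y_\ell\sim\fN(0,c_\ell^2\theta I)$ for $\ell\le J$. For $\ell<J$, set $\vS_\ell=0$ and prepare a pointer $P_\ell$ holding $0$.
\FOR{$t=0,\dots,T-1$}
\STATE Solve $\ddot\x=-2\nabla B(\x)$ from position $\x_t$ and velocity $\sum_\ell\y_\ell$ for an exponential time of mean $h$.
\STATE Let $\x_{t+1}$ be the endpoint and $\mathbf j_t$ the time integral of $\nabla B$ along the path. Draw $\hat\g_t=\hat\g(\x_{t+1})$.
\FOR{$\ell=0,\dots,J-1$}
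\IF{$t_\ell=0$}
\STATE Add $\mathbf j_t+h\hat\g_t$ to $\vS_\ell$. Write $(hw_\ell/\varsigma)\bmu_k(\x_{t+1})$ into $P_\ell$ for each $k\in\mathcal P$.
\STATE If $2^\ell\mid t+1$, read $\mathbf o$ from $P_\ell$, set $\y_\ell=-w_\ell\vS_\ell-\varsigma\mathbf o$, and reset $\vS_\ell$ and $P_\ell$ to $0$.
\ELSE
\STATE If $2^\ell\mid t+1$, draw $\y_\ell\sim\fN(0,\varsigma^2I)$.
\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\x_1,\dots,\x_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sim}
With exact writes, the output of {\rm\texttt{QTM}} has the law of the positions in an ideal epoch. A procedure that makes $N$ calls to {\rm\texttt{QTM}} and no other queries can be simulated to total variation distance $1/10$ with $\tO(N\fC(m))$ queries in the worst case. Here $m=d$ for coherent access and $m=d+\Gamma^2$ for pointwise access.
\end{theorem}

Both applications rest on the next inequality. The roughly $2T$ refreshments enter it only through a bounded constant and a change in entropy.

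\begin{lemma}[Energy inequality]\label{lem:energy}
Assume {\rm(N)} or {\rm(C)}. Let $\x_0$ be random, with finite entropy, finite second moment and $B(\x_0)=0$. Put $\bar\fK=\frac1T\sum_{t=0}^{T-1}\E\fK(\z'_t)$. If $\z$ is any of the states $\z_t',\z_t''$ of an ideal epoch and $\x$ is its position, then
\[
\E f(\x)+\tfrac34\E\fK(\z)\le\E f(\x_0)+\theta\big(\Ent(\x)-\Ent(\x_0)\big)+\tfrac14\bar\fK+8 .
\]
\end{lemma}

\section{Quantum Nonsmooth Nonconvex Optimization with Heavy-Tailed Noise}\label{sec:nonconvex}

\begin{definition}
A point $\x$ is $(\rho,\epsilon)$-Goldstein stationary if some convex combination of Clarke subgradients, taken at points within distance $\rho$ of $\x$, has norm at most $\epsilon$.
\end{definition}

\begin{assumption}\label{ass:nonconvex}
The function $f$ is $G$-Lipschitz on $\fX=\R^d$. The vector $\nabla f(\x)$ is a Clarke subgradient, equal to the gradient for almost every $\x$. A point $\x_{\rm in}$ with $f(\x_{\rm in})-f^*\le\Delta_f$ is given.
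\end{assumption}

The momentum $\vv_J$ is not refreshed inside an epoch, so it records the sum of the gradients. If this sum is large, then so is the kinetic energy, and Lemma~\ref{lem:energy} forces $f$ to decrease. Algorithm~\ref{alg:nonconvex} is stated after rescaling $\x$ and $f$ so that $\rho=90$ and $\epsilon=240$.

\begin{algorithm}[h]
\caption{Nonconvex Quantum Tree Momentum}\label{alg:nonconvex}
\begin{algorithmic}[1]
\STATE Set $N=\lceil\Delta_f\rceil+1$ and draw $\x^1_0\sim\fN(\x_{\rm in},I/(d\Gamma^2))$.
\FOR{$i=1,\dots,N$}
\STATE Let $(\x^i_1,\dots,\x^i_T)=\texttt{QTM}(\x^i_0,0)$, and choose $\x^{i+1}_0$ uniformly among these points.
\ENDFOR
\STATE Draw $i\in\{1,\dots,N\}$ and $t\in\{T/2,\dots,T-1\}$ uniformly. \textbf{Output:} $\hat\x=\frac1t\sum_{s=1}^t\x^i_s$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nonconvex}
Let Assumptions~\ref{ass:noise} and~\ref{ass:nonconvex} hold, and let $\epsilon\le\min\{G,\sigma\}$. With probability at least $2/3$, Algorithm~\ref{alg:nonconvex} returns a $(\rho,\epsilon)$-Goldstein stationary point. It uses
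\[
\tO\Big(\Big(1+\frac{\Delta_f}{\rho\epsilon}\Big)\big(Q_p(m,\sigma/\epsilon)+Q_2(m,G/\epsilon)\big)\Big)
\]
queries, where $m=d$ for coherent access and $m=d+(G/\epsilon)^2$ for pointwise access. If $f$ has an $L_2$-Lipschitz Hessian and $\rho=\sqrt{\epsilon/L_2}$, then $\|\nabla f(\hat\x)\|\le2\epsilon$ with probability at least $2/3$.
\end{theorem}

\paragraph{Comparison with \cite{luo,laif}.}
Those works take $\OM(\epsilon^{-2})$ normalized gradient steps on an $L$-smooth function, each with one mean estimate. Choosing $\rho=\epsilon/L$ above gives the same number of epochs, so we claim no gain for merely smooth functions. What is new is that a bound on the gradient can replace smoothness, and that $\OM(\epsilon^{-3/2})$ epochs suffice under a Lipschitz Hessian. The passage to the latter case follows \cite{cmo}. The quantum algorithms of \cite{lghl} for Goldstein stationarity use a different oracle, which returns stochastic function values.

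\section{Quantum Nonsmooth Convex Optimization with Heavy-Tailed Noise}\label{sec:convex}

\begin{assumption}\label{ass:convex}
The set $\fX$ is known, compact and convex, with diameter at most $D$, and $f$ is convex on $\fX$.
\end{assumption}

Assumptions~\ref{ass:noise} and~\ref{ass:convex} are the hypotheses of \cite[Theorem 5.3]{luo}. By passing to the affine hull of $\fX$ and projecting the gradient samples, we may assume that $\fX$ contains a ball with some center $\x_c$ and radius $\rho_0>0$.

For the next two lemmas and Algorithm~\ref{alg:convex}, take $D=1$ and the notation of Section~\ref{sec:tools}. Put $\lambda=1/(2\Gamma)$ and
\begin{equation}\label{eq:barrier}
\fX'=(1-\lambda)\fX+\lambda\x_c,\qquad B(\x)=-\ln\Big(1-\frac{\operatorname{dist}(\x,\fX')^2}{(\lambda\rho_0)^2}\Big).
\end{equation}
Case (C) holds with $\Omega=\{\x:\operatorname{dist}(\x,\fX')<\lambda\rho_0\}\subseteq\fX$. Given $\bar\x\in\fX$, we start an epoch at
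\begin{equation}\label{eq:start}
\x_0=(1-\lambda)\big((1-\lambda)\bar\x+\lambda\vu\big)+\lambda\x_c\in\fX',\qquad\vu\text{ uniform on }\fX .
\end{equation}

\begin{lemma}\label{lem:contract}
An ideal epoch started from \eqref{eq:start} satisfies
\[
\E f\Big(\frac1T\sum_{t=1}^T\x_t\Big)-f^*\le\frac{13}{14}\big(f(\bar\x)-f^*\big)+10 .
\]
\end{lemma}

To raise the success probability, we optimize over the convex hull of a few candidates. For this we adapt the cutting plane argument of \cite{marsden} to heavy tails, and select the output by an accuracy certificate \cite{nor}.

\begin{lemma}\label{lem:cut}
For $\delta\in(0,1/2)$, there is an algorithm with $\tO(d(r^b+\Gamma))$ pointwise queries whose output $\hat\x\in\fX$ satisfies $f(\hat\x)-f^*\le3$ with probability at least $1-\delta$.
\end{lemma}

\begin{algorithm}[h]
\caption{Convex Quantum Tree Momentum}\label{alg:convex}
\begin{algorithmic}[1]
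\FOR{$j=1,\dots,\lceil\log_2(2/\delta)\rceil$}
\STATE Set $\bar\x=\x_c$.
\STATE Repeat $N=\lceil14\ln(2\Gamma)\rceil$ times: draw $\x_0$ by \eqref{eq:start}, and replace $\bar\x$ by the average of $\texttt{QTM}(\x_0,B)$.
\STATE Keep $\bar\x$ as the $j$-th candidate.
\ENDFOR
\STATE \textbf{Output:} the result of Lemma~\ref{lem:cut} on the convex hull of the candidates, with failure probability $\delta/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{ass:noise} and~\ref{ass:convex} hold, and let $\Gamma=GD/\epsilon\ge1$, $r=\sigma D/\epsilon\ge1$ and $\delta\in(0,1/2)$. A point $\hat\x\in\fX$ with $f(\hat\x)-f^*\le\epsilon$ can be found with probability at least $1-\delta$ using
\begin{enumerate}
\item[(i)] $\tO\big(Q_p(d,r)+Q_2(d,\Gamma)\big)$ coherent queries, or
\item[(ii)] $\tO\big(\min\{Q_p(d+\Gamma^2,r)+\Gamma^2,\ d(r^b+\Gamma)\}\big)$ pointwise queries.
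\end{enumerate}
These bounds hold in the worst case and are polylogarithmic in $1/\delta$. They also suffice for $\E f(\hat\x)-f^*\le\epsilon$.
\end{theorem}

The lower bounds follow by reduction from results of \cite{luo} and \cite{gkns}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds for $d\ge2$ and $\Gamma,r\ge C_0$. Any algorithm that solves the problem of Theorem~\ref{thm:convex} with probability at least $3/4$ needs $\Omega(Q_p(d,r))$ queries, even with coherent access. With pointwise access it also needs $\Omega(\min\{d,\Gamma^2\})$ queries.
\end{theorem}

Combining the two theorems, and using $Q_2\le Q_p$, gives our main result.

\begin{corollary}\label{cor:tight}
Let $d\ge2$, $\Gamma,r\ge C_0$ and $\delta=1/4$. With coherent access and $G=\OM(\sigma)$, the query complexity of the convex problem is
\[
\begin{cases}
\tilde\Theta\big((\sigma D/\epsilon)^{\frac p{2(p-1)}}\big),&p\in(1,4/3],\\[3pt]
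\tilde\Theta\big(d^{\frac{3p-4}{4(p-1)}}(\sigma D/\epsilon)^{\frac p{2(p-1)}}\big),&p\in(4/3,2]\text{ and }d\le(\sigma D/\epsilon)^2,\\[3pt]
\tilde\Theta\big((\sigma D/\epsilon)^2\big),&p\in(4/3,2]\text{ and }d\ge(\sigma D/\epsilon)^2 .
\end{cases}
\]
With pointwise access it is $\tilde\Theta(Q_p(d,r)+\Gamma^2)$ whenever $d\ge\Gamma^2$. It is $\tilde\Theta(r^b)$ when $G=\OM(\sigma)$ and either $p\le4/3$ or $d=\OM(1)$.
\end{corollary}

\paragraph{Comparison with \cite{luo}.}
In our notation, \cite[Theorem 5.3]{luo} uses $\tO(\sqrt d\,\Gamma r^b+\Gamma^2)$ pointwise queries in expectation. Under the same hypotheses and with the same oracle, Theorem~\ref{thm:convex}(ii) uses at most $\tO((d+\Gamma^2)^{(1-b/2)_+}r^b+\Gamma^2)$. At $p=2$ the product $\sqrt d\,\Gamma$ becomes the sum $\sqrt d+\Gamma$, and for $p\le4/3$ it disappears. For example, take $p=3/2$ and $G=\sigma=D=1$. The classical rate is $\epsilon^{-3}$ and the bound of \cite{luo} is $\sqrt d\,\epsilon^{-5/2}$. Ours are $\min\{d\epsilon^{-3/2},\epsilon^{-2}\}$ with pointwise access and the optimal $\min\{d^{1/4}\epsilon^{-3/2},\epsilon^{-2}\}$ with coherent access.

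\section{Conclusion}
With coherent access and $G=\OM(\sigma)$, heavy-tailed convex optimization has the quantum query complexity of one mean estimate, up to logarithmic factors. We have not determined the pointwise complexity when $p>4/3$ and $1\ll d\ll(GD/\epsilon)^2$, or the optimal dependence on $G$ in general when $G\gg\sigma$. We prove no lower bound matching Theorem~\ref{thm:nonconvex}, and we have not analyzed gate or bit complexity.

\begin{thebibliography}{99}\small
\bibitem{bjy} A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. arXiv:2311.15873, 2023.
\bibitem{by} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
\bibitem{berry} D. Berry, A. Childs, R. Cleve, R. Kothari, and R. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. \emph{STOC}, 2014.
\bibitem{chan} T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. \emph{ACM TISSEC}, 14(3), 2011.
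\bibitem{chj} A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. \emph{STOC}, 2022.
\bibitem{cmo} A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{duane} S. Duane, A. Kennedy, B. Pendleton, and D. Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B}, 195, 1987.
\bibitem{dwork} C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem{gkns} A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. \emph{ITCS}, 2021.
\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019. Numbering as in arXiv:1806.01838.
\bibitem{grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.
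\bibitem{hamoudi} Y. Hamoudi. Quantum sub-Gaussian mean estimator. \emph{ESA}, 2021.
\bibitem{jordan} S. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.}, 95, 2005.
\bibitem{kairouz} P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu. Practical and private (deep) learning without sampling or shuffling. \emph{ICML}, 2021.
\bibitem{lghl} C. Liu, C. Guan, J. He, and J. C. S. Lui. Quantum algorithms for non-smooth non-convex optimization. \emph{NeurIPS}, 2024.
\bibitem{liu} Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. Preprint, 2025.
\bibitem{lc} G. H. Low and I. Chuang. Hamiltonian simulation by qubitization. \emph{Quantum}, 3:163, 2019.
\bibitem{luo} B. Luo, C. Liu, J. Allcock, S. Zhang, and J. C. S. Lui. Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492, 2026.
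\bibitem{marsden} A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
\bibitem{nor} A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{op} M. Ottobre and G. Pavliotis. Asymptotic analysis for the generalized Langevin equation. \emph{Nonlinearity}, 24, 2011.
\bibitem{laif} S. Senge. LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026. arXiv:2612.01141, 2026.
\bibitem{sz} A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. \emph{NeurIPS}, 2023.
\bibitem{zc} Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. \emph{ICML}, 2024.
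\end{thebibliography}

\appendix

\section{Proof in Section~\ref{sec:prelim}}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:lv}, following \cite{by,bjy}]
Let $O$ denote the direct sum of the oracle and its inverse. Suppose the circuit maps $\psi_{\rm in}$ to $\psi_{\rm out}$, and let $\phi_i$ be the part of the state on which its $i$-th query acts. Adjoin one direct summand, called a slot, for each query, and put $\phi=\bigoplus_i\phi_i$. Then $\|\phi\|^2\le w$.

Define a unitary $S$ as follows. It first applies $O$ to all slots at once, which costs $\OM(1)$ coherent queries. It then runs the circuit, with the $i$-th query replaced by a swap of the queried subspace with slot $i$. Induction on $i$ gives $S(\psi_{\rm in}\oplus\phi)=\psi_{\rm out}\oplus\phi$.

Take the direct sum of $n$ copies of the main space and one set of slots, and apply $S$ to each copy in turn. This maps
\[
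n^{-1/2}(\psi_{\rm in}\oplus\dots\oplus\psi_{\rm in}\oplus\phi)\quad\text{to}\quad n^{-1/2}(\psi_{\rm out}\oplus\dots\oplus\psi_{\rm out}\oplus\phi).
\]
If we start with empty slots instead, we obtain $\psi_{\rm out}$, tensored with a uniform counter, to error $2\sqrt{w/n}$. Take $n=1+\lceil4w/\eta^2\rceil$.
\end{proof}

\section{Proofs in Section~\ref{sec:tools}}\label{app:tools}
\subsection{Proof of Lemma~\ref{lem:shell}}
Let $\X=\nabla F(\x;\xi)$ and $R_k=2^{k+1}\max\{\Gamma,r\}$. Let $E_0=\{\|\X\|\le R_0\}$, and $E_k=\{R_{k-1}<\|\X\|\le R_k\}$ for $k\ge1$. Outside $E_0$ we have $\|\X-\E\X\|\ge\|\X\|/2$. By Markov's inequality, $\Pr(E_k)\le q_k$, where
\[
q_0=1,\qquad q_k=(4r/R_k)^p\le1\quad(k\ge1).
\]
Let $K\ge0$ be least with $(4r)^pR_K^{1-p}\le1$. Then $K=\OM(\log2r)$, and
\[
\E\big[\|\X\|\mathbf 1\{\|\X\|>R_K\}\big]\le R_K^{1-p}\,\E\big(2\|\X-\E\X\|\big)^p\le(2r)^pR_K^{1-p}\le\tfrac12 .
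\]
Apply Lemma~\ref{lem:amp} to $O_\x$ and the projector onto $E_k$, with $q=q_k$ and $\eta=1/(6(\Gamma+r))$. Let $\Y_k$ be $4q_k$ times the value register if the flag is set, and $0$ otherwise. Then (i) holds with $a_k=4q_kR_k$ and $\kappa_k=q_k^{-1/2}$.

We have $\bmu_k=|\lambda_k|^2\,\E[\X\mathbf 1_{E_k}]$ with $|\lambda_k-1|\le\eta$. The total bias is therefore at most $3\eta\E\|\X\|+\frac12\le1$, which is (ii).

For (iii), the case $k=0$ follows from $\kappa_0=1$, $a_0=8\max\{\Gamma,r\}$ and $Q_2\le Q_p$. Let $1\le k\le K$. Minimality of $K$ gives $q_kR_k>2^{1-p}$, so $a_k\ge2$. Also $a_k=16r\,q_k^{1-1/p}\le16r$, so $\kappa_k=(16r/a_k)^b$. Hence
\[
\kappa_k\min\{a_k^2,\sqrt m\,a_k\}=(16r)^b\min\{a_k^{2-b},\sqrt m\,a_k^{1-b}\}.
\]
If $b\ge2$, the last minimum is at most $1$. If $1\le b<2$, it is at most $\min\{a_k,\sqrt m\}^{2-b}\le\min\{16r,\sqrt m\}^{2-b}$. In both cases the product is $\OM(Q_p(m,r))$. \qed

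\subsection{Proof of Lemma~\ref{lem:write}}
Let $L=\sqrt{8\Lambda}$ and $\beta=\alpha aL/2$. Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and define
\[
\chi(\vu)=\E_\Y\operatorname{clip}\big(\ip\vu\Y/(aL)\big).
\]
Under $|\Psi_\vS|^2$ the vector $\vu$ is standard Gaussian. For fixed $\Y$, the variable $\ip\vu\Y$ is then centered Gaussian with variance at most $a^2$. With $Z\sim\fN(0,1)$, the Jensen and Cauchy--Schwarz inequalities give
\[
\|e^{i\beta\chi}\Psi_\vS-\Psi_{\vS+\alpha\E\Y}\|\le\frac{\alpha a}2\big(\E Z^2\mathbf 1\{|Z|>L\}\big)^{1/2}\le\alpha a\,e^{-L^2/8}\le\frac\eta2 .
\]
It remains to apply $e^{i\beta\chi}$ to error $\eta/2$. Let $U$ be the circuit that samples $\Y$. Let $C$ rotate one extra qubit, with top-left matrix entry $\operatorname{clip}(\ip\vu\Y/(aL))$. The block of $W=U^\dagger CU$ on the zero ancilla state is multiplication by $\chi$. Lemma~\ref{lem:ham} now gives (i).

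For (ii) we use oblivious amplitude amplification, as in the fractional query construction of \cite{berry}. Fix $\tau\in(0,1]$. Take a three-level control with squared amplitudes $\frac{3-\tau}4,\frac{1-\tau}4,\frac\tau2$, and let $e$ be this state tensored with zero ancillas. Let $M$ apply $I$, $-I$ and $iW$ on the three levels, and let $R$ be the reflection $I-2ee^\dagger$. For each fixed $\vu$ and query point,
\[
z:=e^\dagger Me=\tfrac12(1+i\tau\chi).
\]
Apply $-MRM^\dagger RM$ to $e$. The inputs to the three calls of $M^{\pm1}$ are
\[
e,\qquad Me-2ze,\qquad(4|z|^2-1)e-2zM^\dagger e .
\]
The output is $(1+i\tau\chi)e-\tau^2\chi^2Me$, which is within $2\tau^2$ of $\exp(i\tau\chi)\,e$.

Queries occur only on the third level. There each of $e$, $Me$ and $M^\dagger e$ has norm $\sqrt{\tau/2}$, and the coefficients above have modulus at most $\sqrt2$. So the query weight is $\OM(\kappa\tau)$. Repeat this $n$ times with $\tau=\beta/n$ and fresh ancillas. The error is at most $2\beta^2/n$, which is below $\eta/2$ for large $n$. The weight is $\OM(\kappa\beta)$ regardless of $n$. \qed

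\subsection{Proof of Theorem~\ref{thm:sim}}
\paragraph{The law of the positions.}
In the ideal epoch the flow satisfies $\ddot\x=-2\nabla B(\x)$. The flow and kick of step $t$ together subtract $c_\ell\boldsymbol\phi_t$ from $\vv_\ell$, where $\boldsymbol\phi_t=\mathbf j_t+h\g_t$.

Let $I_\ell(t)$ be the dyadic block of length $2^\ell$ that contains $t$, and let $I^-_\ell(t)$ be the preceding block of that length. Let $\Z_\ell(t)$ be the value given to $\vv_\ell$ at the start of $I_\ell(t)$. After the refresh of step $t$,
\[
\vv_j=\Z_j(t)-c_j\sum_{s\in I_j(t),\,s<t}\boldsymbol\phi_s .
\]
The index set of this sum is the disjoint union of the blocks $I_\ell^-(t)$ with $\ell<j$ and $t_\ell=1$. Therefore
\begin{equation}\label{eq:tree}
\V=\Z_J(t)+\sum_{\ell<J}\Big(c_\ell\Z_\ell(t)-t_\ell w_\ell\sum_{s\in I_\ell^-(t)}\boldsymbol\phi_s\Big).
\end{equation}
The $\ell$-th bracket is constant on $I_\ell(t)$. Its noise $c_\ell\Z_\ell(t)$ has law $\fN(0,\varsigma^2I)$ and is independent of all other draws.

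Now consider Algorithm~\ref{alg:qtm} with exact writes. Given the classical history, the pointers are in a product of states $\Psi_\vS$. At the end of a block $I$ on which $t_\ell=0$, the reading thus produces $\y_\ell=-w_\ell\sum_{s\in I}\boldsymbol\phi_s$ plus fresh $\fN(0,\varsigma^2I)$ noise. After any other block, $\y_\ell$ is fresh noise alone. Couple these noises with the $c_\ell\Z_\ell$, and use the same flow times and samples in both processes. By induction on $t$, the sum $\sum_\ell\y_\ell$ equals \eqref{eq:tree} and the positions agree.

\paragraph{The cost.}
Defer all measurements and purify all randomness. There are at most $NTJ(K+1)$ writes. Implement each to error $\eta=1/(20NTJ(K+1))$. Replacing the exact writes one at a time changes the final state by at most $1/20$ in norm.

In one epoch, a shell $k\notin\mathcal P$ is sampled $T\nu_k=(K+1)a_k^2$ times in expectation. This contributes $\tO(\kappa_ka_k^2)$ to the expected number of queries, and the same to the query weight. A shell $k\in\mathcal P$ is written at most $TJ$ times, with $\alpha\le2h/\varsigma=2hJ\sqrt{2d}$.

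With pointwise access, use Lemma~\ref{lem:write}(i). Shell $k\in\mathcal P$ costs $\tO(\kappa_k(\sqrt d\,a_k+T))$ queries. This is $\tO(\kappa_k\sqrt m\,a_k)$, because $T\le8\Gamma^2\le8m\le8\sqrt m\,a_k$. By Lemma~\ref{lem:shell}(iii), the expected total is $\tO(N\fC(m))$. Stopping at twenty times this bound changes the output law by at most $1/20$.

With coherent access, use Lemma~\ref{lem:write}(ii). Shell $k\in\mathcal P$ has weight $\tO(\kappa_k\sqrt d\,a_k)$, so the whole circuit has weight $\tO(N\fC(d))$. Apply Lemma~\ref{lem:lv} with error $1/20$. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}
We use the Gaussian entropy bound: for a random $\vw\in\R^n$, a fixed $\vw_0$ and $\vartheta>0$,
\begin{equation}\label{eq:gibbs}
\Ent(\vw)\le\frac n2\ln(2\pi\vartheta)+\frac{\E\|\vw-\vw_0\|^2}{2\vartheta},
\end{equation}
with equality for $\fN(\vw_0,\vartheta I)$. Define the free energy of a random state by
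\[
\fF(\z)=\E[f(\x)+B(\x)+\fK(\z)]-\theta\,\Ent(\z).
\]
The flow conserves $B+\fK$, so it exists for all time and stays in $\Omega$. It moves $\x$ by at most $2s_t\sqrt{B+\fK}$. Together with \eqref{eq:g}, this shows that $\E B$ and all second moments stay finite. All entropies are then bounded above by \eqref{eq:gibbs}. The estimates below show inductively that they are also bounded below.

\paragraph{Refreshes.}
Before a refresh of $\vv_\ell$, the entropy $\Ent(\z)$ is at most $\Ent(\vv_\ell)$ plus the entropy of the other coordinates. Afterwards it equals that sum. By \eqref{eq:gibbs}, the law $\fN(0,\theta I)$ minimizes $\frac12\E\|\vv_\ell\|^2-\theta\Ent(\vv_\ell)$. So a refresh does not increase $\fF$.

\paragraph{Entropy under flows and kicks.}
The vector field of the flow is locally Lipschitz and divergence free. For fixed $s_t$, the flow is therefore a volume-preserving bijection. Write $\g(\x)=\g(\x,\omega)$, with a seed $\omega$ independent of the state. For fixed $\omega$ the kick is a shear, which also preserves volume. Conditioning cannot increase entropy, so neither move decreases $\Ent(\z)$.

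\paragraph{Energy under flows and kicks.}
Along a flow, $\varphi(s)=f(\x(s))$ is Lipschitz. Almost surely,
\[
\varphi'(s)=\ip{\nabla f(\x(s))}{\V(s)}\quad\text{for almost every }s.
\]
In case (C) this follows from the subgradient inequality on both sides of a point where $\varphi$ is differentiable. In case (N) it follows from Fubini's theorem, since $\x(s)$ has a density for each $s$. As $s_t$ is exponential with mean $h$,
\begin{equation}\label{eq:exp}
\E_{s_t}\int_0^{s_t}\psi(s)\,ds=\int_0^\infty e^{-s/h}\psi(s)\,ds=h\,\E_{s_t}\psi(s_t)
\end{equation}
for bounded measurable $\psi$.

Write $\V'$ and $\fK'$ for the velocity and kinetic energy of $\z_t'$. By \eqref{eq:exp}, the flow changes $\E[f+B+\fK]$ by
\[
h\,\E\ip{\nabla f(\x_{t+1})}{\V'}\le2h\Gamma\,\E\sqrt{\fK'}\le h\big(\tfrac14\E\fK'+4\Gamma^2\big)\le\tfrac h4\E\fK'+1 .
\]
The kick changes $\fK$ by $-h\ip{\g_t}{\V'}+h^2\|\g_t\|^2$. By \eqref{eq:g}, the two moves together change the expected energy by
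\[
h\,\E\ip{\nabla f(\x_{t+1})-\g_t}{\V'}+h^2\E\|\g_t\|^2\le2h\,\E\sqrt{\fK'}+2h\le h\big(\tfrac14\E\fK'+6\big).
\]
Let $\z_0$ be the state after the first refresh. Summing over the completed steps, and at most one further flow, gives
\begin{equation}\label{eq:F}
\fF(\z)\le\fF(\z_0)+\tfrac14\bar\fK+7 .
\end{equation}

\paragraph{The endpoints.}
Let $n=d(J+1)$. The initial momenta are independent Gaussians, so
\[
\fF(\z_0)=\E f(\x_0)-\theta\Ent(\x_0)-\tfrac{\theta n}2\ln(2\pi\theta).
\]
Subadditivity of entropy, $B\ge0$, and \eqref{eq:gibbs} for the momenta with $\vartheta=4\theta$ give
\[
\fF(\z)\ge\E f(\x)+\tfrac34\E\fK(\z)-\theta\Ent(\x)-\tfrac{\theta n}2\ln(8\pi\theta).
\]
Insert both into \eqref{eq:F} and use $\theta n\ln2\le1$. \qed

\section{Proof in Section~\ref{sec:nonconvex}}
\subsection{Proof of Theorem~\ref{thm:nonconvex}}
Replace $f(\x)$ by $\frac{21600}{\rho\epsilon}f(\rho\x/90)$. The radius becomes $90$ and the tolerance becomes $240$. In the original parameters, $\Gamma=240G/\epsilon$, $r=240\sigma/\epsilon$ and $N=\OM(1+\Delta_f/(\rho\epsilon))$. Theorem~\ref{thm:sim} gives the query bound. It remains to show that ideal epochs succeed with probability at least $4/5$.

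\paragraph{The kinetic energy is bounded on average.}
Average Lemma~\ref{lem:energy} over the states $\z'_t$ of epoch $i$. Concavity of entropy gives
\begin{equation}\label{eq:tel}
\E f(\x_0^{i+1})+\tfrac12\bar\fK_i\le\E f(\x_0^i)+\theta\big(\Ent(\x_0^{i+1})-\Ent(\x_0^i)\big)+8 .
\end{equation}
The entropy terms telescope, and a crude bound on their sum is enough. By \eqref{eq:tree} and \eqref{eq:g}, the velocity always has $L^2$ norm at most $\sqrt{2\theta d}+2\sqrt{2T}\le4\sqrt T$. Since $\E s_t^2=2h^2$, the path length of an epoch has $L^2$ norm at most $6\sqrt T$. Hence $\x_0^{N+1}-\x_{\rm in}$ has $L^2$ norm at most $7N\sqrt T$. Optimizing $\vartheta$ in \eqref{eq:gibbs}, and using $\Gamma\le\sqrt T/2$ and $J\ge2$, we get
\[
\theta\big(\Ent(\x_0^{N+1})-\Ent(\x_0^1)\big)\le\theta d\ln(7N\sqrt T\,\Gamma)\le\frac{\ln(4NT)}{2J}\le N .
\]
Also $\E f(\x_0^1)-f^*\le f(\x_{\rm in})-f^*+1\le N$. Summing \eqref{eq:tel} therefore gives $\frac1N\sum_i\bar\fK_i\le20$.

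\paragraph{The output is stationary.}
Expectations now include the final choice of $i$ and $t$. During a flow the velocity is constant and independent of the flow time. So the expected path length of the chosen epoch is at most $2\sqrt{20}\le9$.

The index $t$ is uniform on half of the epoch, so $\E\fK(\z'_t)\le40$ and $\E\|\vv_J(\z'_t)\|\le\sqrt{80}\le9$. Moreover
\[
h\sum_{s<t}\g_s=\vv_J(\z_0)-\vv_J(\z_t'),\qquad\E\|\vv_J(\z_0)\|\le\sqrt{\theta d}\le1 .
\]
By \eqref{eq:g}, the sum $h\sum_{s<t}(\g_s-\nabla f(\x^i_{s+1}))$ consists of a bias of norm at most $1$ and a martingale with second moment at most $h^2T^2=1$. Since $ht\ge1/2$, the vector $\bar\g=\frac1t\sum_{s=1}^t\nabla f(\x_s^i)$ satisfies
\[
\E\|\bar\g\|\le2(9+1+1+1)=24 .
\]
By Markov's inequality, with probability at least $4/5$ the path length is at most $90$ and $\|\bar\g\|\le240$. On this event all the points $\x^i_s$ lie within distance $90$ of $\hat\x$, so $\hat\x$ is Goldstein stationary.

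For the last claim, return to the original units and expand each $\nabla f(\x_s^i)$ around $\hat\x$. The linear terms average to zero, so $\|\nabla f(\hat\x)-\bar\g\|\le L_2\rho^2/2\le\epsilon$. \qed

\section{Proofs in Section~\ref{sec:convex}}
\subsection{Proof of Lemma~\ref{lem:contract}}
Put $\mathcal E=f(\bar\x)-f^*+10$ and $\bar P=\frac1T\sum_{t=1}^T\E f(\x_t)-f^*\ge0$. The function $f$ is $\Gamma$-Lipschitz on $\fX$ and $\|\x_0-\bar\x\|\le2\lambda$, so $f(\x_0)\le f(\bar\x)+1$.

The point $\x_0$ is uniform on a copy of $\fX$ scaled by $\lambda(1-\lambda)\ge1/(4\Gamma)\ge1/T$, and every later position $\x$ lies in $\fX$. Thus $\theta(\Ent(\x)-\Ent(\x_0))\le\theta d\ln T\le1$. Lemma~\ref{lem:energy} becomes
\[
\E f(\x)-f^*+\tfrac34\E\fK(\z)\le\mathcal E+\tfrac14\bar\fK .
\]
Average this over the states $\z_t'$, and then apply it to the last state. We obtain
\begin{equation}\label{eq:K}
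\bar\fK\le2(\mathcal E-\bar P),\qquad\E\fK(\z''_{T-1})\le2\mathcal E .
\end{equation}

We now bound $\bar P$ in terms of $\bar\fK$, as in the virial theorem of mechanics. Let $\x^*$ be a minimizer and $\y=(1-\lambda)\x^*+\lambda\x_c\in\fX'$, so that $f(\y)\le f^*+\frac12$. Consider
\[
A=\ip{\vv_J}{\x-\y}.
\]
Initially $\E A=0$, and later refreshes do not change $A$.

The vector $\nabla B(\x)$ is a nonnegative multiple of $\x$ minus its projection onto $\fX'$. Hence $\ip{\nabla B(\x)}{\x-\y}\ge0$, and along a flow
\[
\dot A=\ip{\vv_J}\V-\ip{\nabla B(\x)}{\x-\y}\le\sqrt{2\fK}\cdot2\sqrt\fK\le3\fK .
\]
By \eqref{eq:exp}, flow $t$ increases $\E A$ by at most $3h\E\fK(\z_t')$. By convexity, \eqref{eq:g} and $\|\x_{t+1}-\y\|\le1$, kick $t$ changes $\E A$ by
\[
-h\,\E\ip{\g_t}{\x_{t+1}-\y}\le-h\big(\E f(\x_{t+1})-f^*-\tfrac32\big).
\]
At the end of the epoch we therefore have $\E A\le3\bar\fK-\bar P+\frac32$. On the other hand, \eqref{eq:K} gives $\E A\ge-\E\|\vv_J\|\ge-2\sqrt{\mathcal E}\ge-\frac12\mathcal E-2$. Combining these with \eqref{eq:K},
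\[
\bar P\le6(\mathcal E-\bar P)+\tfrac12\mathcal E+\tfrac72 .
\]
So $\bar P\le\frac{13}{14}\mathcal E+\frac12\le\frac{13}{14}(f(\bar\x)-f^*)+10$. Jensen's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}
Let $M=\Gamma+1+\sqrt d$, $n=\lceil3d\ln M\rceil$ and $\alpha=\sqrt{2\ln(4n(d+1)/\delta)}$. To estimate the gradient at $\x$, write $\alpha\bmu_k(\x)$ into one pointer for all $k\le K$, read it, and divide by $\alpha$. With exact writes, the result has law $\fN(\sum_k\bmu_k(\x),\alpha^{-2}I)$. By Lemma~\ref{lem:write}(i) and Lemma~\ref{lem:shell}(iii) with $m=1$, we can make $n$ such estimates, with total error $\delta/2$, using $\tO(n(r^b+\Gamma))$ queries. We now assume the writes are exact.

Let $\fX_1=\fX$. For $i\le n$, let $\x_i$ be the centroid of $\fX_i$, let $\tilde\g_i$ be the estimate at $\x_i$, and put
\[
\fX_{i+1}=\{\y\in\fX_i:\ip{\tilde\g_i}{\x_i-\y}\ge0\}.
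\]
Almost surely $\tilde\g_i\ne0$. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \cite{grunbaum}. Hence $\operatorname{vol}\fX_{n+1}<M^{-d}\operatorname{vol}\fX$.

With probability at least $1-\delta/2$, each Gaussian error has all its coordinates, and its inner product with $\x_i-\x^*$, in $[-1,1]$. On this event
\[
\|\tilde\g_i\|\le M,\qquad|\ip{\tilde\g_i-\nabla f(\x_i)}{\x_i-\x^*}|\le2\qquad(i\le n).
\]
Suppose some $\y\in\fX$ had $\ip{\tilde\g_i}{\x_i-\y}\ge1$ for all $i$. Then $\y+(\fX-\y)/M\subseteq\fX_{n+1}$, contrary to the volume bound. By the minimax theorem, there is a probability vector $\pi$, computable from the observed data, with
\[
\max_{\y\in\fX}\sum_i\pi_i\ip{\tilde\g_i}{\x_i-\y}\le1 .
\]
The output $\hat\x=\sum_i\pi_i\x_i$ satisfies $f(\hat\x)-f^*\le\sum_i\pi_i\ip{\nabla f(\x_i)}{\x_i-\x^*}\le3$. \qed

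\subsection{Proof of Theorem~\ref{thm:convex}}
Rescale so that $D=1$ and $\epsilon=426$. The setting of Section~\ref{sec:tools} then holds with $426\Gamma$ and $426r$. These factors change the bounds only by constants, so we keep the letters $\Gamma$ and $r$.

The initial gap is at most $\Gamma$. By Lemma~\ref{lem:contract}, after $N$ ideal epochs the expected gap is at most $(13/14)^N\Gamma+140\le141$. The gap is then at most $423$ with probability at least $2/3$. Apply Theorem~\ref{thm:sim} separately to each pass of the outer loop of Algorithm~\ref{alg:convex}. Each candidate costs $\tO(\fC(m))$ queries and has gap at most $423$ with probability at least $\frac23-\frac1{10}>\frac12$.

The passes are independent, so with probability at least $1-\delta/2$ some candidate has gap at most $423$. The convex hull of the candidates has dimension $\OM(\log(2/\delta))$. If it is a single point, we return that point. Otherwise Lemma~\ref{lem:cut}, applied in its affine hull, returns a point with gap at most $426$ except with probability $\delta/2$. This step costs $\tO(r^b+\Gamma)\le\tO(\fC(m))$ queries.

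Taking $m=d$ proves (i). Taking $m=d+\Gamma^2$ proves the first bound in (ii), since then $Q_2(m,\Gamma)=\Gamma^2$. The second bound in (ii) is Lemma~\ref{lem:cut} on $\fX$ itself.

Finally, a failed run can be made to return a point of $\fX$, whose gap is at most $GD$ in the original units. Accuracy $\epsilon/2$ and $\delta=\epsilon/(4GD)$ therefore give the guarantee in expectation. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the $\ell_2$ approximate recovery lower bound of \cite[Appendix C.5]{luo}. It gives absolute constants $\alpha_*>1$ and $c_*>0$ with the following property. Let $n$ be even and $M\ge1$. Consider matrices $A\in\{0,1\}^{n\times M}$ in which exactly $n/2$ rows contain a single one and the other rows are zero. Let $\vw\in\{0,1\}^n$ be the vector of row sums. Every quantum algorithm with at most $n\sqrt M/\alpha_*$ queries to the entries has an input $A$ on which, with probability at least $1/3$, its output is at distance at least $c_*\sqrt n$ from $\vw$.

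Rescale so that $D=\epsilon=1$. Let $\gamma=3/c_*^2$ and $C_0\ge5\gamma$. If $b\ge2$, let $n=2$. Otherwise let $n$ be the largest even integer not exceeding $\min\{d,r^2/(9\gamma^2)\}$. Put
\[
M=\big\lfloor\big(r/(3\gamma\sqrt n)\big)^{2b}\big\rfloor\ge1,\qquad\X=\gamma M\sqrt{2n}\,A_{ij}\mathbf e_i\in\R^d,
\]
where $(i,j)$ is uniform. Regard $\vw$ as a vector in $\R^d$ by padding it with zeros. Then $\bmu:=\E\X=\gamma\sqrt{2/n}\,\vw$ has norm $\gamma\le\Gamma$. Since $\Pr(\X\ne0)=1/(2M)$,
\[
(\E\|\X-\bmu\|^p)^{1/p}\le2(\E\|\X\|^p)^{1/p}\le3\gamma\sqrt n\,M^{1/(2b)}\le r .
\]
Let $\fX$ be the ball of radius $1/2$ about the origin, and let $f(\x)=-\ip\bmu\x$, with stochastic gradient $-\X$. The oracle does not depend on $\x$, and one call to it costs $\OM(1)$ queries to $A$.

The minimizer is $\x^*=\vw/\sqrt{2n}$, and every $\x\in\fX$ satisfies
\[
\|\x-\x^*\|^2\le\tfrac12-2\ip\x{\x^*}=(f(\x)-f^*)/\gamma .
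\]
A $1$-optimal point $\hat\x$ thus gives $\|\sqrt{2n}\,\hat\x-\vw\|^2\le2n/\gamma<c_*^2n$. Success with probability $3/4$ therefore requires
\[
\Omega(n\sqrt M)=\Omega(n^{1-b/2}r^b)=\Omega(Q_p(d,r))
\]
queries.

For the second claim, take a noiseless oracle that adds $\nabla f(\x)$ to the value register. One classical subgradient query determines the unitary $O_\x$. A randomized classical algorithm can therefore simulate a pointwise quantum algorithm with no more queries. Bounded-error randomized first-order algorithms need $\Omega(\Gamma^2)$ queries on a family of convex instances in dimension $\OM(\Gamma^2)$ \cite{gkns}. Lowering the Lipschitz constant to $\Theta(\sqrt d)$ if necessary gives $\Omega(\min\{d,\Gamma^2\})$. \qed

\end{document}
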